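# Function Space Convergence of Alternating Descent for Directional Sinogram Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tovey et al. reconstruct limited angle tomography data by minimising a non-convex, non-smooth energy with an alternating linearised descent. Their convergence theorem identifies limit points only in finite dimensions, only as critical in each variable separately, and only along subsequences. We address all three restrictions without changing the algorithm. In arbitrary Banach spaces, if the coupling acts smoothly through a compact operator, every weak limit point is jointly critical, even when the coupling term is itself non-smooth. If the operator is trace class then, after an arbitrarily small Gaussian perturbation of the energy, the whole sequence almost surely converges from every starting point. No Kurdyka–Łojasiewicz inequality or norm compactness of the iterates is assumed. For the tomography model, posed on functions of bounded variation, the convergence holds in the $L^2$ norm. Examples show that neither the compactness nor the perturbation can be omitted from the general theorem.

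## 1 Introduction

### 1.1 Problem Formulation

In limited angle tomography only part of the sinogram of an image is measured. Tovey et al. [1] recover the image and the completed sinogram together. The sinogram is penalised by a directional total variation whose directions are computed from the image. This leads to an energy of the form
$$E(x,y)=f(x,y)+g(J(x,y)),\tag{1.1}$$
where $f$ is convex, $g$ is a semi-norm and $J$ is smooth. Their algorithm linearises $J$ in $x$ and in $y$ alternately, and solves a convex problem at each step.

As in [1], a point $z$ of finite energy is called *critical* if the slope
$$|\partial E(z)|=\limsup_{z'\to z}\frac{\max(0,E(z)-E(z'))}{\|z'-z\|}$$
vanishes. We say *jointly critical* to stress that both components of $z'=(x',y')$ may vary.

The main result of [1], Theorem 4.1, shows that the energy decreases and that a subsequence converges weakly. If the iterates lie in a finite dimensional space, it also shows that limit points are critical in $x$ and in $y$ separately. The tomography model is infinite dimensional, so three questions remain. Are its limit points critical? Are they jointly critical? Does the sequence converge?

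### 1.2 Context and Proposed Approach

The algorithm is a block version of the prox-linear method [2, 3]. The work closest to our questions falls into three groups.

- In finite dimensions, Tseng's regularity condition turns blockwise criticality into joint criticality [4, 5]. Our part (ii) below uses a structural condition in the same spirit.
- Convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz (KL) inequality [6, 7]. The recent results [8, 9] are also finite dimensional and require a differentiable coupling. The Hilbert space theory of [10] assumes both a KL inequality and norm precompactness. We know of no KL inequality for the continuous tomography model.
- Limit points of proximal gradient methods in Hilbert spaces are studied in [11, 12]. There the linearised term is differentiable, whereas the coupling in [1] is not even continuous on $L^2$.

Our starting point is that the energy becomes convex once the direction field is frozen, and that this field depends on the image through a smoothing operator. The descent inequalities force the energy to converge along weakly convergent subsequences. This in turn forces the derivative with respect to the frozen field to converge, by an abstract form of Reshetnyak's continuity theorem [13].

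To obtain a single limit we perturb the energy by a small shift and a small linear term. Such perturbations are classical in finite dimensional genericity results [14, 15], and smoothed complexity is studied in [16]. The Sard theorems we know in infinite dimensions concern differentiable maps [17, 18, 19], so we prove a counting estimate which needs only a monotonicity inequality. It combines Minty's parametrisation of monotone sets [20] with a Gaussian integral of the kind that defines the Wills functional [21]. The idea of covering near-critical values is due to Yomdin [22].

### 1.3 Overview and Contributions

The main result is Theorem 4.1, which has three parts.

1. Finite dimensionality is replaced by a structural assumption that always holds in the finite dimensional setting of [1]. This part contains the theorem of [1].
2. For a class of non-smooth couplings which includes the tomography model, every weak limit point is jointly critical.
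3. For almost every small perturbation of such an energy, the whole sequence converges. The number of iterates with criticality gap above $\delta$ is then $O(\delta^{-1}\log^2(1/\delta))$.

Section 2 collects the tools and Section 3 states the consequences for tomography. Section 4 proves the main theorem, and Section 5 tests its hypotheses. The proofs for Sections 2 and 3 are in the appendices.

## 2 Preliminaries

### 2.1 The X-ray Transform and Total Variation

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz domain inside the disc of radius $s_0$. Sinograms are defined on the rectangle $U=(0,\pi)\times(-s_0,s_0)$. Data are measured on $\Omega'=I_0\times(-s_0,s_0)$, where $|I_0|>0$, and $S$ denotes multiplication by the indicator of $\Omega'$.

The X-ray transform $\mathcal R\colon L^2(\Omega)\to L^2(U)$ is bounded and injective, and it is also bounded on $L^1$. Every projection carries the full mass of the image, so
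$$\|S\mathcal Ru\|_1=|I_0|\,\|u\|_1\quad\text{for }u\ge0.\tag{2.1}$$
We write $\|\cdot\|_{2,1}$ for the total mass of a vector measure, and $\mathrm{TV}(u)=\|Du\|_{2,1}$. On these planar domains $\mathrm{BV}$ embeds continuously in $L^2$ and compactly in $L^1$ [13].

### 2.2 Directional Total Variation

Let $w_\rho$ be the restriction to $U$ of the convolution of $w$, extended by zero, with a Gaussian of width $\rho>0$. Width $0$ means no smoothing.

Fix $\sigma\ge0$. For $d\in H^3(U)\subset C^1(\overline U)$, form the structure tensor $M=(\nabla d\,\nabla d^T)_\sigma$. Let $\lambda_1\ge\lambda_2\ge 0$ be its eigenvalues and $\mathbf e_1,\mathbf e_2$ its eigenvectors, and put $\Delta=\lambda_1-\lambda_2$ and $\Sigma=\lambda_1+\lambda_2$. The anisotropy used in [1] is
$$\mathcal A(d)=c_1\mathbf e_1\mathbf e_1^T+c_2\mathbf e_2\mathbf e_2^T,\qquad c_1=c_0+\frac{\tanh\Sigma}{1+\beta_3\Delta^2},\qquad c_2=c_0+\tanh\Sigma,$$
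with $c_0,\beta_3>0$. We need only the following properties of it.

**Theorem 2.1.** *The map $\mathcal A\colon H^3(U)\to C(\overline U,\mathbb R^{2\times2})$ is differentiable, its derivative is Lipschitz on bounded sets, and $c_0I\le\mathcal A(d)\le(1+c_0)I$.*

See Appendix A for the proof.

### 2.3 Gaussian Measures and Monotone Sets

Let $H$ be a separable Hilbert space with norm $|\cdot|$. Let $T$ be a non-negative self-adjoint trace class operator on $H$, and put $Q=T^{1/2}$. For $\epsilon>0$ let $\gamma=\mathcal N(0,\epsilon^2T)$. We use two standard facts [23]. The function $e^{c|\omega|}$ is $\gamma$-integrable for every $c$ (Fernique). Translation by an element of $QH$ preserves null sets (Cameron–Martin).

**Theorem 2.2.** *Let $\Lambda,\delta>0$, and let $\Gamma\subset H\times\{|\eta|\le\Lambda\}$ satisfy*
$$\langle\eta-\eta',\omega-\omega'\rangle\le|Q(\eta-\eta')|^2+\delta\quad\text{for all }(\omega,\eta),(\omega',\eta')\in\Gamma.\tag{2.2}$$
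*For an integer $m\ge2$, consider those $\omega$ for which there exist $(\omega,\eta_1),\dots,(\omega,\eta_m)\in\Gamma$ with*
$$|Q(\eta_i-\eta_j)|^2\ge4\delta\log m\quad\text{for }i\ne j.$$
*These $\omega$ lie in a closed set of $\gamma$-measure at most*
$$\frac{2e^2}{m}\int e^{2\Lambda|\omega|/\epsilon^2}\,d\gamma(\omega).$$

The bound does not depend on $\delta$ or on any finite dimensional truncation. See Appendix B for the proof.

## 3 The Joint Model

Take $H=H^3(U)$. The embedding $H^6(U)\to H^3(U)$ has singular values of order $k^{-3/2}$ [24]. Its polar decomposition is therefore $T\mathcal V$, where $T$ is positive and trace class and $\mathcal V\colon H^6(U)\to H$ is unitary. Put $Bu=\mathcal V(\mathcal Ru)_\rho$, so that $(\mathcal Ru)_\rho=TBu$.

For $\omega=(a,p)\in H\times H$, define on $L^2(\Omega)\times L^2(U)$
$$\begin{aligned}E_\omega(u,v)={}&\tfrac12\|\mathcal Ru-v\|_{\alpha_1}^2+\tfrac{\alpha_2}2\|S\mathcal Ru-b\|_2^2+\tfrac{\alpha_3}2\|Sv-b\|_2^2\\&+\beta_1\mathrm{TV}(u)+\beta_2\|\mathcal A((\mathcal Ru)_\rho+a)Dv\|_{2,1}+\langle p,Bu\rangle.\end{aligned}\tag{3.1}$$
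The value is $+\infty$ unless $u\ge0$ and $u,v\in\mathrm{BV}$. Here $b\in L^2(U)$ and $\alpha_2,\alpha_3,\beta_1,\beta_2>0$. The weight $\alpha_1\ge0$ is bounded, and is bounded away from zero outside $\Omega'$.

The choice $\omega=0$ is the model of [1] on a bounded detector. We write $\gamma_\epsilon$ for the law of two independent $\mathcal N(0,\epsilon^2T)$ vectors $a$ and $p$.

**Theorem 3.1.** *Run Algorithm 1 below on (3.1), with proximal terms in $L^2$, from any point of finite energy. Let $\tau_y\ge0$, and let $\tau_x$ exceed a finite threshold determined by the model and the initial energy.*

1. *For every $b$ and every $\omega$, including $\omega=0$, the iterates are relatively compact in the norm of $L^2\times L^2$. Every limit point is jointly critical.*
2. *For every $b$, every $\epsilon>0$ and $\gamma_\epsilon$-almost every $\omega$, each sub-level set of $E_\omega$ contains finitely many critical points. Every such run converges in $L^2\times L^2$ to one of them, and both total variation terms converge. The bound (4.5) holds.*

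Appendix C derives this from the general theorem of the next section.

## 4 Numerical Solution

Let $X,Y$ be Banach spaces, and give $W=X\times Y$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. For $z=(x,y)$ define the convex models
$$m^1_z(x')=f(x',y)+g\big(J(z)+\nabla_xJ(z)(x'-x)\big),$$
$$m^2_z(y')=f(x,y')+g\big(J(z)+\nabla_yJ(z)(y'-y)\big).$$

> **Algorithm 1** (from [1]). Given $z_0=(x_0,y_0)$ of finite energy and $\tau_x,\tau_y\ge0$, choose for $n\ge1$
> $$x_n\in\operatorname*{argmin}_x\ m^1_{(x_{n-1},y_{n-1})}(x)+\tau_x\|x-x_{n-1}\|^2,$$
> $$y_n\in\operatorname*{argmin}_y\ m^2_{(x_n,y_{n-1})}(y)+\tau_y\|y-y_{n-1}\|^2.$$

Our first assumptions are those of [1], with constants uniform on the initial sub-level set. They are relaxed to allow constraints and BV terms.

- **(A1)** The sub-level sets of $E=f+g\circ J$ are weakly compact.
- **(A2)** The function $f\colon W\to(-\infty,\infty]$ is convex with domain $D$, and $g$ is a semi-norm. The map $J$ and its linear partial derivatives are defined on a product of linear subspaces containing $D$. Whenever $E(z)\le E(z_0)$ and $(x',y)\in D$,
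$$g\big(J(x',y)-J(z)-\nabla_xJ(z)(x'-x)\big)\le L_x\|x'-x\|^2.$$
The corresponding bound holds in $y$ with constant $L_y$.
- **(A3)** The sub-problems have solutions, $\tau_x>L_x$ and $\tau_y+\mu>L_y$. Here $\mu\ge0$ is a modulus of strong convexity of $f(x,\cdot)$, normalised so that $\|\cdot\|^2$ has modulus $1$ on a Hilbert space.

In place of finite dimensionality we assume a second description of the same energy:
$$E(z)=F(Kz,z)+r(z),\qquad F(d,z)=q(z)+F_1(d,x)+F_2(d,y).\tag{4.1}$$

- **(B1)** The operator $K$ is compact and linear from $W$ to a separable Hilbert space $H$. The function $q$ is convex and differentiable, with derivative Lipschitz on bounded sets. Each $F_i(d,\cdot)$ is non-negative, proper, convex and lower semi-continuous, with domain $D_i$ independent of $d$.
- **(B2)** For $w\in D_i$ the function $F_i(\cdot,w)$ is differentiable. For each $N$ there is $C_N$ such that, for all $w\in D_i$ and $|d|,|d'|\le N$,
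$$|\nabla_dF_i(d,w)|\le C_N(1+F_i(d,w)),$$
$$|\nabla_dF_i(d,w)-\nabla_dF_i(d',w)|\le C_N(1+F_i(d,w))\,|d-d'|.$$
- **(B3)** The function $r\colon W\to\mathbb R$ is locally Lipschitz and sequentially weakly continuous.

Thus $D=D_1\times D_2$. For $z\in D$ put $\lambda(z)=\nabla_dF(Kz,z)$ and
$$\Theta(z,z')=F(Kz,z)-F(Kz,z')-\langle\lambda(z),K(z'-z)\rangle,\qquad\mathcal G(z)=\sup_{\|z'-z\|\le1}\Theta(z,z').$$
When $r=0$, the *gap* $\mathcal G$ is the usual criticality measure of composite optimisation [25]. Since $\Theta(z,\cdot)$ is concave and vanishes at $z$,
$$\Theta(z,z')\le\mathcal G(z)\max(1,\|z'-z\|).\tag{4.2}$$

Finally, suppose that $r=0$ and $K=TB$, with $B\colon W\to H$ bounded and $T$ as in Section 2.3. We then define
$$E_\omega(z)=F(Kz+a,z)+\langle p,Bz\rangle,\qquad\omega=(a,p)\in H\times H,\tag{4.3}$$
and define $\gamma_\epsilon$ as in Section 3. The energy $E_\omega$ again satisfies (B1)–(B3), with the linear term absorbed in $q$. We write $\Theta_\omega$ and $\mathcal G_\omega$ for its versions of $\Theta$ and $\mathcal G$.

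**Theorem 4.1.** *Assume (A1)–(A3) and (B1)–(B3), and let $z_n=(x_n,y_n)$ be generated by Algorithm 1.*

**(i)** *The energy is non-increasing, $\sum\|z_n-z_{n-1}\|^2<\infty$, and a subsequence converges weakly. Every weak limit point $z_*$ satisfies $E(z_*)=\lim E(z_n)$ and, for all $x,y$,*
$$E(x,y_*)\ge E(z_*)-L_x\|x-x_*\|^2,\qquad E(x_*,y)\ge E(z_*)-L_y\|y-y_*\|^2.\tag{4.4}$$
*In particular, it is critical in each variable.*

**(ii)** *If $r=0$, then every weak limit point is jointly critical, and $\sum_{n\ge1}\mathcal G(z_n)^2<\infty$.*

**(iii)** *Let $r=0$ and $K=TB$. Suppose that each $F(d,\cdot)$ is strictly convex on segments in $D$ parallel to $\ker K$. Then for every $\epsilon>0$ and $\gamma_\epsilon$-almost every $\omega$:*

- *the energy $E_\omega$ has finitely many critical points in each bounded part of a sub-level set;*
- *every run $z_n$ of Algorithm 1 on $E_\omega$ that satisfies (A1)–(A3) converges weakly to a jointly critical point of $E_\omega$;*
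- *for each such run, as $\delta\to0$,*
$$\#\{n:\mathcal G_\omega(z_n)>\delta\}=O\big(\delta^{-1}\log^2(1/\delta)\big).\tag{4.5}$$

*The exceptional set does not depend on the starting point or on the step parameters.*

In the finite dimensional setting of [1], $E$ is locally Lipschitz. We may then take $F=0$ and $r=E$, so part (i) recovers [1, Theorem 4.1]. If only the iterates lie in a finite dimensional subspace, we restrict to a finite dimensional product containing them and the test point in (4.4).

Part (ii) gives the count $O(\delta^{-2})$ without any perturbation, and (4.5) improves on this. The constant in (4.5) may depend on $\omega$ and on the run.

### 4.1 Sketch Proof

- Lemma 4.2 shows that each iterate is nearly optimal in each block.
- Lemmas 4.3–4.6 combine the two block inequalities and pass to weak limits. We test with a short step towards the comparison point. This avoids the upper semi-continuity of $\|x-x_n\|$, which is the obstacle identified in [1].
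- Lemma 4.7 shows that the near-critical points of all the energies $E_\omega$ form a set to which Theorem 2.2 applies.

Throughout we use the convex sets
$$W_N=\{z:\ \|x\|\le N,\ \|y\|\le N,\ F_1(0,x)\le N,\ F_2(0,y)\le N\},\qquad N\in\mathbb N.$$
By (B2) and Gronwall's inequality, the values $1+F_i(d,w)$ are comparable, uniformly in $w$, as $d$ ranges over a bounded set. Hence the $F_i$, their $d$-gradients and the Lipschitz constants of these gradients are uniformly bounded for $z\in W_N$ and bounded $d$.

Under (A1), both $q$ and $r$ are bounded on each sub-level set of $E$, so that set lies in some $W_N$. Likewise, each bounded part of a sub-level set of $E_\omega$ lies in some $W_N$. Constants $C$ may depend on $N$, but never on $n$ or $t$.

### 4.2 Sufficient Decrease Lemma

Write $E_n=E(z_n)$ and $e_n=E_{n-1}-E_{n+1}$.

**Lemma 4.2.** *There are $c,C>0$ such that, for $n\ge1$ and all $h$ in $X\times\{0\}$ or $\{0\}\times Y$,*
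$$E_n+c\|z_n-z_{n-1}\|^2\le E_{n-1},\qquad E_n\le E(z_n+h)+C(\|h\|^2+e_n).\tag{4.6}$$
*Moreover, $\sum e_n<\infty$.*

*Proof.* By (A2), at points $z$ of the initial sub-level set and for arguments in the domain,
$$|m^1_z(x')-E(x',y)|\le L_x\|x'-x\|^2,\qquad|m^2_z(y')-E(x,y')|\le L_y\|y'-y\|^2.\tag{4.7}$$
Comparing each minimiser with the previous iterate gives, inductively,
$$E(x_n,y_{n-1})\le E_{n-1}-(\tau_x-L_x)\|x_n-x_{n-1}\|^2,$$
$$E_n\le E(x_n,y_{n-1})-(\tau_y+\mu-L_y)\|y_n-y_{n-1}\|^2.$$
This proves the first inequality. As $E$ is bounded below by (A1), $\sum e_n<\infty$.

Comparing instead with arbitrary $x$ and $y$ gives
$$E_{n+1}\le E(x_{n+1},y_n)\le E(x,y_n)+(\tau_x+L_x)\|x-x_n\|^2,$$
$$E_n\le E(x_n,y)+(\tau_y+L_y)\|y-y_{n-1}\|^2+L_y\|y_n-y_{n-1}\|^2.$$
The second inequality follows, because $E_n-E_{n+1}\le e_n$ and $c\|y_n-y_{n-1}\|^2\le e_n$. ∎

### 4.3 Convergence to Critical Points

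**Lemma 4.3.** *Let $w_n\in W_N$, $w_n\rightharpoonup z$ and $d_n\to d$. Then $z\in W_N$ and $F(d,z)\le\liminf F(d_n,w_n)$. If also $\limsup F(d_n,w_n)\le F(d,z)$, then*
$$\nabla_dF(d_n,w_n)\rightharpoonup\nabla_dF(d,z).$$
*If in addition $d_n=Kw_n$ and $w_n\to z$ in norm, then*
$$F(Kw_n,w_n)-F(Kz,z)=-\Theta(z,w_n)+o(\|w_n-z\|).\tag{4.8}$$

*Proof.* The first claim holds because the convex functions involved are weakly lower semi-continuous and $|F(d_n,w_n)-F(d,w_n)|\le C|d_n-d|$.

The gradients $\lambda_n=\nabla_dF(d_n,w_n)$ are bounded. Let $\lambda$ be a weak limit point of them. For $|h|\le1$,
$$F(d_n+h,w_n)\le F(d_n,w_n)+\langle\lambda_n,h\rangle+C|h|^2.$$
Applying the first claim on the left gives $F(d+h,z)\le F(d,z)+\langle\lambda,h\rangle+C|h|^2$. As $F(\cdot,z)$ is differentiable, $\lambda=\nabla_dF(d,z)$.

For (4.8), note that
$$F(Kw_n,w_n)-F(Kz,w_n)=\langle\lambda_n,K(w_n-z)\rangle+O(\|w_n-z\|^2).$$
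Since $K^*$ is compact, $K^*\lambda_n\to K^*\lambda(z)$ in norm, and (4.8) follows. ∎

In particular, (4.8) applies to $w_n=z+t_n(z'-z)$ whenever $z,z'\in D$ and $t_n\downarrow0$. Convexity of $F(d,\cdot)$ supplies the required upper limit.

**Lemma 4.4.** *If $r=0$, then $z\in D$ is jointly critical if and only if $\mathcal G(z)=0$.*

*Proof.* Suppose $\Theta(z,z')>0$. By (4.8) and concavity of $\Theta(z,\cdot)$,
$$E(z+t(z'-z))\le E(z)-t\,\Theta(z,z')+o(t),$$
so $z$ is not critical.

Conversely, let $\mathcal G(z)=0$, and let $w_n\to z$ with $E(w_n)\le E(z)$. The $w_n$ lie in some $W_N$, so (4.8) applies and gives $E(w_n)\ge E(z)-o(\|w_n-z\|)$. ∎

**Lemma 4.5.** *Let $W_N$ contain the iterates and $z'=(x',y')$. Put $h_n^1=(x'-x_n,0)$ and $h_n^2=(0,y'-y_n)$. For $n\ge1$ and $0<t\le1$,*
$$\Theta(z_n,z')\le C\Big(t+\frac{e_n}t\Big)+\frac1t\sum_{i=1}^2\big[r(z_n+th_n^i)-r(z_n)\big].\tag{4.9}$$
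*If $r=0$, then $\mathcal G(z_n)^2\le Ce_n$.*

*Proof.* Put $d_n=Kz_n$ and $w=z_n+th_n^1\in W_N$. We first use convexity of $F_1(Kw,\cdot)$, and then expand in $d$:
$$\begin{aligned}F(Kw,w)&\le F(Kw,z_n)+t\big[q'(z_n)h_n^1+F_1(Kw,x')-F_1(Kw,x_n)\big]+Ct^2\\&\le F(d_n,z_n)+t\big[\langle\lambda(z_n),Kh_n^1\rangle+q'(z_n)h_n^1+F_1(d_n,x')-F_1(d_n,x_n)\big]+Ct^2.\end{aligned}$$
The same estimate holds for $h_n^2$, with $F_2$ in place of $F_1$. By convexity of $q$, the two final brackets sum to at most $-\Theta(z_n,z')$. Insert both estimates in the second inequality of (4.6) and add. This gives (4.9).

Now let $r=0$. All points $z'$ with $\|z'-z_n\|\le1$ and $\Theta(z_n,z')\ge0$ lie in one set $W_{N'}$, independent of $n$. As $e_n$ is bounded, minimising (4.9) over $t$ gives $\mathcal G(z_n)\le C\sqrt{e_n}$. ∎

**Lemma 4.6.** *Every weak limit point $z_*$ satisfies $E(z_*)=\lim E_n$ and (4.4). If $r=0$, then $\mathcal G(z_*)=0$.*

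*Proof.* Pass to a subsequence with $z_n\rightharpoonup z_*$. Then $Kz_n\to Kz_*$, and $z_*$ lies in the initial sub-level set.

Take $z'=z_*$ in (4.9). Then $h_n^i\rightharpoonup0$, so the terms involving $r$ tend to zero. Letting $n\to\infty$ and then $t\to0$ gives
$$\limsup F(Kz_n,z_n)\le F(Kz_*,z_*).$$
Lemma 4.3 now yields $E_n\to E(z_*)$ and $\lambda(z_n)\rightharpoonup\lambda(z_*)$. Consequently $\Theta(z_n,z')\to\Theta(z_*,z')$ for each $z'\in D$.

Passing to the limit in (4.9), with $h^1=(x'-x_*,0)$ and $h^2=(0,y'-y_*)$, we obtain
$$\Theta(z_*,z')\le Ct+\frac1t\sum_{i=1}^2\big[r(z_*+th^i)-r(z_*)\big].\tag{4.10}$$
If $r=0$, letting $t\to0$ proves $\mathcal G(z_*)=0$.

For general $r$, let $h=(x-x_*,0)$ with $x\in D_1$. The number
$$\kappa=\liminf_{t\downarrow0}\frac{r(z_*+th)-r(z_*)}t$$
is finite by (B3). Applying (4.10) to $z'=z_*+sh$ gives $\Theta(z_*,z_*+sh)\le s\kappa$ for $0<s\le1$. By (4.8), as $s\downarrow0$,
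$$E(z_*+sh)-E(z_*)\ge-s\kappa+r(z_*+sh)-r(z_*)-o(s)\ge-o(s).$$
By (4.7) the convex function $m^1_{z_*}$ satisfies the same lower bound. Hence $m^1_{z_*}(x)\ge m^1_{z_*}(x_*)=E(z_*)$. A second use of (4.7) proves the first half of (4.4). The second half follows in the same way. ∎

### 4.4 Counting Critical Points

We now work in the setting of (4.3). Define
$$\mathcal C_{N,\delta}(\omega)=\{z\in W_N:\ \Theta_\omega(z,z')\le\delta\text{ for all }z'\in W_N\}.$$
By (4.2), this set contains every $z\in W_N$ with $3N\mathcal G_\omega(z)\le\delta$.

**Lemma 4.7.** *For $\gamma_\epsilon$-almost every $\omega=(a,p)$ and every integer $N\ge\max(1,|a|)$:*

1. *the set $K\,\mathcal C_{N,0}(\omega)$ is finite;*
2. *for all large $k$, the values of $E_\omega$ on $\mathcal C_{N,2^{-k}}(\omega)$ lie in at most $k^{3/2}$ intervals of length $C2^{-k}\log k$.*

*Proof.* Fix $N$, and consider $|a|\le N$ and $z\in W_N$. Put $d=Kz+a$ and $\lambda=\nabla_dF(d,z)$, so that
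$$\Theta_\omega(z,z')=F(d,z)-F(d,z')+\langle p+T\lambda,B(z-z')\rangle.$$
Let $\ell$ be a common Lipschitz constant of the maps $\nabla_dF(\cdot,z)$, $z\in W_N$, on a ball containing all such $d$. Introduce
$$\eta=(\eta_1,\eta_2)=(\lambda-\ell d,\ Bz),\qquad\hat\omega=(a,\ p+\ell Ta).$$
The vectors $\eta$ are bounded, independently of $p$. We let $Q$ act on both components.

*Step 1: monotonicity.* Take $z\in\mathcal C_{N,\delta}(\omega)$ and $z'\in\mathcal C_{N,\delta}(\omega')$. Write $[\,\cdot\,]$ for an unprimed quantity minus the primed one. Taylor's inequality in $d$, used once for $z$ and once for $z'$, gives
$$2\delta\ge\Theta_\omega(z,z')+\Theta_{\omega'}(z',z)\ge\langle[\lambda]-\ell[d],[d]\rangle+\langle[p]+T[\lambda],[\eta_2]\rangle.$$
Substitute $[d]=[a]+T[\eta_2]$ and $[\lambda]=[\eta_1]+\ell[d]$. The right side becomes
$$\langle[\eta],[\hat\omega]\rangle+2\langle Q[\eta_1],Q[\eta_2]\rangle+\ell|T[\eta_2]|^2.$$
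Therefore
$$\langle[\eta],[\hat\omega]\rangle\le|Q[\eta]|^2+2\delta.\tag{4.11}$$

*Step 2: energy values.* If $\omega=\omega'$, then $[d]=T[\eta_2]$. From $\Theta_\omega(z,z')\le\delta$ and Taylor's inequality for $z'$,
$$E_\omega(z)-E_\omega(z')\le\delta-\langle[\lambda],[d]\rangle+\tfrac\ell2|[d]|^2\le\delta+\tfrac12|Q[\eta]|^2.\tag{4.12}$$

*Step 3: counting.* By (4.11), Theorem 2.2 applies on $H\times H$ to the set of all these pairs $(\hat\omega,\eta)$, with $2\delta$ in place of $\delta$. Let $\mathcal B_{m,k}$ be the resulting closed set for $\delta=2^{-k}$. Then $\gamma_\epsilon(\mathcal B_{m,k})\le C/m$, with $C$ independent of $m$ and $k$.

Suppose $Q\eta$ takes infinitely many values on $\mathcal C_{N,0}(\omega)$. Then $\hat\omega$ belongs to $\bigcap_m\liminf_k\mathcal B_{m,k}$, which is a null set. Since $Kz=Q^2\eta_2$, claim 1 holds outside this set.

Next put $m_k=\lceil k^{3/2}\rceil$. By Borel–Cantelli, $\limsup_k\mathcal B_{m_k,k}$ is null. Suppose $\hat\omega\notin\mathcal B_{m_k,k}$, and choose a maximal family in $\mathcal C_{N,2^{-k}}(\omega)$ separated by $|Q[\eta]|^2\ge8\cdot2^{-k}\log m_k$. It has fewer than $m_k$ members. By (4.12), every energy value on $\mathcal C_{N,2^{-k}}(\omega)$ is within $2^{-k}(1+4\log m_k)$ of the energy of a member. This gives claim 2.

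We have excluded a Borel null set of $\hat\omega$. For fixed $a$, the translation $\ell Ta$ belongs to $QH$. By the Cameron–Martin and Fubini theorems, the corresponding set of $\omega$ is also null. Finally, take the union over $N$. ∎

### 4.5 Proof of Theorem 4.1

*Proof.* Weak limit points exist by (A1) and the Eberlein–Šmulian theorem. Parts (i) and (ii) then follow from Lemmas 4.2 and 4.4–4.6.

For (iii), fix $\omega$ as in Lemma 4.7. By Lemma 4.4, the critical points in $W_N$ belong to $\mathcal C_{N,0}(\omega)$, so they give finitely many values of $Kz$. A critical point $z$ minimises $F(Kz+a,\cdot)+\langle p,B\,\cdot\rangle$ on $z+\ker K$. By strict convexity it is therefore determined by $Kz$. This proves the finiteness statement.

Now consider a run, and choose $N\ge|a|$ so that $W_N$ contains it. The sequence $Kz_n$ is relatively compact and its increments tend to zero. By (ii), applied to $E_\omega$, it has finitely many limit points. Hence it converges. All weak limit points of $z_n$ are then critical points with the same image under $K$, so they coincide. Thus $z_n$ converges weakly.

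For (4.5), take $E_n$ and $e_n$ to refer to $E_\omega$, and let
$$I_k=\{n\ge1:\ 2^{-k-1}<3N\mathcal G_\omega(z_n)\le2^{-k}\}.$$
For $n\in I_k$ we have $z_n\in\mathcal C_{N,2^{-k}}(\omega)$, and $e_n\ge c4^{-k}$ by Lemma 4.5. Suppose $n_1<\dots<n_j$ in $I_k$ have their energies in one of the intervals of Lemma 4.7. Then
$$(j-2)\,c4^{-k}\le\sum_{i=2}^{j-1}e_{n_i}\le2(E_{n_1}-E_{n_j})\le C2^{-k}\log k.$$
It follows that $\#I_k\le Ck^22^k$ for large $k$. By (ii), only finitely many iterates have gap above any fixed positive number. Summing over $k\le\log_2(1/\delta)$ proves (4.5). ∎

**Remark 4.8.** The perturbed problems approximate the original one. Let $\omega_k\to0$, let $z_k\in W_N$ be critical for $E_{\omega_k}$, and suppose $z_k\rightharpoonup z_*$. The inequality $\Theta_{\omega_k}(z_k,z_*)\le0$ supplies the upper limit required in Lemma 4.3. Passing to the limit in $\Theta_{\omega_k}(z_k,z')\le0$ then shows that $z_*$ is critical for $E$.

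## 5 Examples

Part (ii) fails for general $r$, as the energy $\max(x,y)+x^2+y^2$ of [1, Example 4.2] shows. We now test the other hypotheses.

### 5.1 Weak Limits Without Compactness

There is a convex function $h$ on $\ell^2$ with a proximal sequence
$$w_n=\operatorname{argmin}\ h+\tfrac12\|\cdot-w_{n-1}\|^2$$
that converges weakly, but not in norm, to a minimiser [26, 27]. After translating, we may assume $w_n\rightharpoonup0$ and $h\ge h(0)=0$. Then $\|w_n\|$ decreases to some $\kappa>0$. Infimal convolution with a large multiple of the norm makes $h$ Lipschitz without changing the sequence. Take $X=\mathbb R$, $Y=\ell^2$ and $\tau_x=\tau_y=\frac12$.

**Example 5.1.** Let $g=0$ and
$$E(x,y)=h(y)+x^2+3\|w_0\|\,(\|y\|-x)_+.$$
Starting from $(\|w_0\|,w_0)$, the iterates are $x_n=\max(x_{n-1}/3,\|w_{n-1}\|)$ and $y_n=w_n$. They converge weakly to $(\kappa,0)$. But $E(x,0)=x^2$ for $x>0$, so this point is not critical in $x$. Thus finite dimensionality cannot simply be deleted from the theorem of [1], even for continuous convex energies.

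**Example 5.2.** Let $\psi$ be smooth and non-increasing, equal to $1$ near $0$ and to $0$ on $[\kappa/2,\infty)$. Take $g=|\cdot|$ and
$$f=x^2+h(y)+(\|y\|-\|w_0\|)_+,\qquad J=c\big(4-(2+\sin x)\psi(\|y\|)\big).$$
For small $c>0$, every hypothesis of Theorem 4.1(ii) holds with $K=I$, except compactness of $K$. From $(0,w_0)$ the iterates are $(0,w_n)$. At their weak limit, $\partial_xE(0,0)=-c\ne0$.

### 5.2 Divergence Without Perturbation

The next example is a discrete version of the classical spiralling gradient trajectory (see [28]). We take $Y=\{0\}$.

**Example 5.3.** In $X=\mathbb C$ put
$$x_n=(1+1/\log n)e^{i\log n},\qquad\xi_n=x_n-x_{n-1},\qquad b_n=3\sum_{k>n}|\xi_k|^2.$$
For sufficiently large $n_0$ and all $m,n\ge n_0$,
$$\big|b_m-b_n+3\langle\xi_n,x_m-x_n\rangle\big|\le\tfrac12|x_m-x_n|^2.\tag{5.1}$$
Indeed, $|\xi_k|=O(1/k)$ and $|\xi_{k+1}-\xi_k|=O(1/k^2)$. If $\frac12\le m/n\le2$, the left side is $O((m-n)^2/n^3)$, while $|x_m-x_n|\ge c|m-n|/n$. Otherwise, with $k=\min(m,n)$, the left side is $O(1/k)$, while $|x_m-x_n|\ge c/\log^2k$.

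Let $f=\infty$ outside the disc $|x|\le2$, and on the disc define
$$f(x)=\sup_{n\ge n_0}\big[b_n+\tfrac12|x_n|^2+\langle x_n-3\xi_n,x-x_n\rangle\big].$$
By (5.1), $3x_{n-1}-2x_n\in\partial f(x_n)$. This is the optimality condition for Algorithm 1 with $g=|\cdot|$, $J=3-\frac12|x|^2$ and $\tau_x=1$. So the run started at $x_{n_0}$ accumulates at every point of the unit circle.

The hypotheses of (iii) hold with $K=T=B=I$. Take $F_1(d,x)$ to be $f(x)$ plus a smooth non-negative extension of $J(d)$ from the disc, moving a constant into $q$ if necessary. Hence the exceptional set in (iii) can contain $\omega=0$.

### 5.3 The Exponent in the Rate

**Example 5.4.** Let $E(x)=\sum_k2^{-k}x(k)^2$ on the unit ball of $\ell^2$, with $Y=\{0\}$, $g=0$, $B=0$ and $\tau_x=1$. The perturbation has no effect here. From $x_0(k)=1/(2k)$ we get $x_n(k)=(1+2^{-k})^{-n}/(2k)$. For $n\le2^k$,
$$\mathcal G(x_n)\ge E(x_n)\ge2^{-k}(2ek)^{-2}.$$
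The count in (4.5) is therefore at least $c\,\delta^{-1}/\log^2(1/\delta)$. So (4.5) is optimal up to logarithmic factors.

## 6 Conclusions and Outlook

The algorithm of [1] can be analysed directly in function space. For the original tomography energy its iterates are norm precompact, and all their limit points are jointly critical. After almost every small perturbation, each run has a single limit.

We have not proved that every run converges for the unperturbed tomography model. Example 5.3 shows that a proof would need more than the structure used here. We also do not know whether perturbing the data $b$ alone suffices, or whether trace class can be weakened to compact in part (iii). Finally, the limits are critical points and need not be local minimisers.

## Appendix A. Theorem 2.1

*Proof.* The eigenvalue bounds hold because $\Sigma\ge0$. Put $M^\circ=M-\frac\Sigma2I$. Then $\Delta=\sqrt2\,|M^\circ|_F$ and $\Delta^2\mathbf e_1\mathbf e_1^T=\frac12\Delta^2I+\Delta M^\circ$, so
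$$\mathcal A=(c_0+\tanh\Sigma)I-\frac{\beta_3\tanh\Sigma}{1+\beta_3\Delta^2}\Big(\tfrac12\Delta^2I+\Delta M^\circ\Big).$$
Both $\Sigma$ and $\Delta^2$ are polynomials in $M$. The map $M^\circ\mapsto|M^\circ|_FM^\circ$ has a derivative which is $1$-homogeneous and smooth away from the origin, and is therefore Lipschitz.

So $\mathcal A$ is a locally $C^{1,1}$ function of the symmetric matrix $M$. The same is then true of its pointwise action on continuous matrix fields, uniformly on bounded sets. Finally, $d\mapsto M$ is a continuous quadratic map from $H^3(U)$ to continuous matrix fields. ∎

## Appendix B. Theorem 2.2

We use the theorems of Debrunner–Flor and Minty [20, Chapters 21 and 23] in the following form. A non-empty monotone set in a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. The resolvent $\mathcal J$ of this extension is defined everywhere and takes values in that hull, and $2\mathcal J-I$ is non-expansive.

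*Proof.* Give the ball $\{|\eta|\le\Lambda\}$ its weak topology, in which it is compact and metrisable, and replace $\Gamma$ by its closure. Since $Q$ is compact, (2.2) is preserved. The set $\mathcal B$ of those $\omega$ described in the theorem is now the projection of a closed set along a compact factor, so it is closed. If $T=0$ it is empty, so assume $T\ne0$.

*Step 1: conditioning.* Let $P$ be the projection onto the span of finitely many eigenvectors of $T$ with positive eigenvalues, chosen so that
$$4\Lambda^2\|(I-P)Q\|^2\le\delta.$$
Identify $PH$ with $\mathbb R^n$, and let $\varphi_s$ be the density of $\mathcal N(0,sI_n)$. Under $\gamma$ we can write $\omega=Qx+\omega^\perp$, where $x$ has density $\varphi_{\epsilon^2}$ and is independent of $\omega^\perp=(I-P)\omega$.

Fix $\omega^\perp$. Let $(x_i,\eta_i)_{i\in\mathcal I}$ be all pairs with $(Qx_i+\omega^\perp,\eta_i)\in\Gamma$. We may assume that there is at least one. With $\theta_i=PQ\eta_i$, (2.2) gives
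$$\langle\theta_i-\theta_j,x_i-x_j\rangle\le|\theta_i-\theta_j|^2+2\delta.\tag{B.1}$$

*Step 2: an exactly monotone set.* In the Hilbert space $\mathbb R^n\oplus\ell^2(\mathcal I)$ put $\hat\theta_i=(\theta_i,\sqrt\delta\,\mathbf 1_i)$, where the $\mathbf 1_i$ are the standard unit vectors. For $i\ne j$, the right side of (B.1) equals $|\hat\theta_i-\hat\theta_j|^2$. So the pairs $(\hat\theta_i,\hat\theta_i-x_i)$ form a monotone set.

Let $\mathcal J$ be the resolvent described above. Then $2\mathcal J-I$ maps $2\hat\theta_i-x_i$ to $x_i$. For $w\in\mathbb R^n$, let $\Psi(w)$ be the $\mathbb R^n$ component of $2\mathcal Jw-w$. Writing $w_i=2\theta_i-x_i$, we obtain
$$|\Psi(w)-x_i|^2\le|w-w_i|^2+4\delta,\qquad\Psi(w)+w\in2PQ\{|\eta|\le\Lambda\}.\tag{B.2}$$

*Step 3: a lower bound.* Suppose $Qx+\omega^\perp\in\mathcal B$. Then there are $m$ indices with $x_i=x$ and
$$|w_i-w_j|^2=4|\theta_i-\theta_j|^2\ge4(4\delta\log m-\delta)\ge8\delta\log m.$$
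The Gaussian $\varphi_\delta(\cdot-w_i)$ gives mass at most $\frac12e^{-|w_i-w_j|^2/8\delta}\le\frac1{2m}$ to the half-space of points closer to $w_j$. It therefore gives mass at least $\frac12$ to the Voronoi cell of $w_i$ among these $m$ points. By (B.2),
$$\int\varphi_\delta(\Psi(w)-x)\,dw\ge e^{-2}\int\max_i\varphi_\delta(w-w_i)\,dw\ge\frac m{2e^2}.$$

*Step 4: an upper bound.* Integrate this against $\varphi_{\epsilon^2}(x)\,dx$, and put $s=\epsilon^2+\delta$. The inclusion in (B.2) gives $|\Psi(w)|^2\ge|w|^2-4\Lambda|Qw|$. Hence
$$\frac m{2e^2}\,\gamma(\mathcal B\mid\omega^\perp)\le\int\varphi_s(\Psi(w))\,dw\le\int\varphi_s(w)\,e^{2\Lambda|Qw|/s}\,dw\le\int e^{2\Lambda|\omega|/\epsilon^2}\,d\gamma.$$
The last step uses the substitution $w=\sqrt s\,x/\epsilon$, together with $s\ge\epsilon^2$ and $|Qx|=|P\omega|\le|\omega|$. Averaging over $\omega^\perp$ completes the proof. ∎

## Appendix C. Theorem 3.1

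*Proof.* We check the hypotheses of Theorem 4.1, and then upgrade weak convergence to norm convergence.

*Assumptions (B1)–(B3).* Take $r=0$ and $K(u,v)=(\mathcal Ru)_\rho=TBu$. Let $q$ be the sum of the three quadratic terms in (3.1), and let $F_1$ be $\beta_1\mathrm{TV}(u)$ with the constraint $u\ge0$. With $\nu=Dv/|Dv|$, put
$$F_2(d,v)=\beta_2\int_U|\mathcal A(d)\nu|\,d|Dv|\ge c_0\beta_2\mathrm{TV}(v).$$
This is convex in $v$. It is lower semi-continuous because multiplication by a continuous matrix field preserves weak-* convergence of measures.

On the convex set of symmetric matrices $A\ge c_0I$, the function $A\mapsto|A\nu|$ has bounded first and second derivatives, uniformly in unit vectors $\nu$. By Theorem 2.1, for bounded $d$, the gradient of $F_2(\cdot,v)$ and its Lipschitz constant are at most $C\,\mathrm{TV}(v)$. This proves (B2).

The X-ray transform is injective and the Gaussian kernel is strictly positive definite, so $\ker K=\{0\}\times L^2(U)$. The function $q$ is strongly convex in $v$, with modulus
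$$\mu=\tfrac12\min\Big(\alpha_3,\ \inf_{U\setminus\Omega'}\alpha_1\Big)>0.$$
This gives the strict convexity required in part (iii).

*Assumptions (A1)–(A3).* We have $|Bu|\le C\|u\|_1$. By (2.1), the second term of (3.1) is at least $c\|u\|_1^2-C$. So on a sub-level set of any $E_\omega$, the quantities $\|u\|_1$, $\mathrm{TV}(u)$ and $\mathrm{TV}(v)$ are bounded. Then $\|u\|_2$ and $\|v\|_2$ are bounded as well. Lemma 4.3 gives weak lower semi-continuity, and (A1) follows.

Take $J(u,v)=\mathcal A((\mathcal Ru)_\rho+a)Dv$ on $L^2\times\mathrm{BV}$ and $g=\beta_2\|\cdot\|_{2,1}$. Let $f$ consist of the remaining terms, with $f=\infty$ for $v\notin\mathrm{BV}$. As $J$ is linear in $v$, $L_y=0$.

For bounded $d$ and all $h\in H$,
$$\|\mathcal A(d+h)-\mathcal A(d)-\mathcal A'(d)h\|_\infty\le C|h|^2.$$
For $|h|\le1$ this is Theorem 2.1, and for $|h|>1$ it follows from the boundedness of $\mathcal A$ and $\mathcal A'(d)$. Since $\mathrm{TV}(v)$ is bounded on the initial sub-level set, $L_x$ is finite.

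Both sub-problems are strongly convex and lower semi-continuous, so they have solutions. Thus any $\tau_x>L_x$ and $\tau_y\ge0$ are admissible.

*Norm convergence.* Suppose that $(u_n,v_n)\rightharpoonup(u_*,v_*)$ along a subsequence. By Theorem 4.1(i) the energy converges to that of the limit. Each term of (3.1) is lower semi-continuous along the subsequence, so each term converges separately. In particular $\mathrm{TV}(u_n)\to\mathrm{TV}(u_*)$. Also $u_n\to u_*$ in $L^1$ by compact embedding.

For $k>0$ the coarea formula gives
$$\mathrm{TV}(u)=\mathrm{TV}(\min(u,k))+\mathrm{TV}((u-k)_+).$$
Both terms are lower semi-continuous, so both converge along $u_n$. The embedding $\mathrm{BV}\subset L^2$ then gives
$$\limsup_n\|(u_n-k)_+\|_2\le C\|(u_*-k)_+\|_{\mathrm{BV}}\to0\quad\text{as }k\to\infty.$$
The truncations $\min(u_n,k)$ are uniformly bounded and converge in $L^1$, hence in $L^2$. It follows that $u_n\to u_*$ in $L^2$.

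Weak convergence and convergence of the quadratic terms give
$$\|S(v_n-v_*)\|_2\to0,\qquad\|\mathcal R(u_n-u_*)-(v_n-v_*)\|_{\alpha_1}\to0.$$
Hence $v_n\to v_*$ in $L^2$. The two assertions now follow from parts (ii) and (iii) of Theorem 4.1. ∎
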